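# A Trichotomy for Learning Geometric Patterns from Noisy Points, and for Population Recovery over Every Finite Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldman and Scott (1999) showed that one-dimensional geometric patterns are efficiently PAC learnable from noisy labels. They also tested their algorithm, without a guarantee, on examples whose points are shifted, deleted and inserted. We determine the complexity of learning under such noise. For $k$-point targets and $n$-point examples, it is polynomial, or $n^{\Theta(\log(k/\epsilon))}$, or roughly $\exp(n^{1/3})$, according to an explicit property of the shifts. The noise process of Goldman and Scott falls in the last case. Behind this result is a classification of population recovery over every finite memoryless channel. One linear program decides which of three regimes applies. In the middle regime, which cannot occur for binary inputs, it also gives the leading constant of the exponent.

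**Keywords:** noise-tolerant PAC learning, geometric patterns, statistical queries, population recovery

## 1. Introduction

We study the PAC learning of geometric patterns when noise acts on the points of an example. The target is a set of at most $k$ points on the real line. An example is a set of at most $n$ points, and it is positive when its Hausdorff distance to the target is at most one. The class models a robot's task of recognizing a landmark from a one-dimensional image.

Goldman and Scott (1999) learned this class under classification noise by statistical queries. They expected real data to be corrupted differently, with points that are displaced, missing or spurious. They believed that their algorithm would withstand noise for which the statistical query model gives no guarantee, and left the extent of this robustness for future work.

Our first contribution determines how much robustness is possible. Suppose each point is deleted with a fixed probability, and each surviving point is moved, with probability below $1/2$, by a random amount from a fixed finite set. Let $w$ be the diameter of the set of possible displacements, including zero, plus its largest gap.

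- If $w=0$, patterns are learnable in polynomial time.
- If $0<w\le2$, the sample complexity is $n^{\Theta(\log(k/\epsilon))}$.
- If $w>2$, the sample complexity is $\exp(n^{1/3})$, up to logarithmic factors in the exponent.

The process used in the experiments of Goldman and Scott behaves like the third case. The lower bounds are unconditional and hold for every learner and hypothesis class. Thus arbitrarily small and rare shifts already rule out efficient learning.

Our second contribution applies well beyond patterns. In *population recovery*, one estimates the probabilities of an unknown distribution on strings of length $n$ from samples whose letters pass independently through a known channel. The complexity was known for erasures, bit flips and some other binary channels. We classify all finite channels by a number $r\in[0,1]$. Whenever recovery is possible, the sample complexity for accuracy $\epsilon=e^{-L}$ is

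$$\mathrm{poly}(n,1/\epsilon)\ \text{ if } r=0,\qquad (n/L)^{(1+o(1))L/\ln(1/r)}\ \text{ if } 0<r<1,\qquad e^{\Theta(n^{1/3}L^{2/3})}\ \text{ if } r=1.$$

The same classification gives the cost of every statistical query about which letters occur in a string.

Section 2 describes the noise that motivates this work, and Section 3 reviews earlier results. Section 4 defines the learning problem and states its trichotomy. Section 5 treats general channels. Sections 6 and 7 give the learning algorithm and the lower bounds, and Section 8 transfers both to the process of Goldman and Scott. Section 9 concludes.

## 2. Noise in the landmark matching problem

The points of an example mark sharp changes of light intensity. A detector can misplace such a change, miss it, or report it more than once. Goldman and Scott (1999, Section 8.1) model this by a *generalized noise process* with parameters $p_{\rm add},p_{\rm del},p_{\rm wig}$. Write $\mathrm{Geo}(p)$ for the law that gives $j\ge0$ probability $p(1-p)^j$. The process acts on an example $X$ as follows.

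1. It creates $\mathrm{Geo}(p_{\rm add})$ new points. Each is a copy of a uniformly chosen point of $X$, moved in a random direction by $0.1(1+\mathrm{Geo}(p_{\rm wig}))$.
2. It deletes $\mathrm{Geo}(p_{\rm del})$ uniformly chosen points of $X$.
3. It *wiggles* each remaining point of $X$ in a random direction by $0.1\,\mathrm{Geo}(p_{\rm wig})$.

Operations that need a point are skipped if none is available. Training examples keep their original labels, and the hypothesis is tested on uncorrupted examples.

To see the difficulty, consider deciding whether every positive example has a point in an interval $I$. A crowd of points just outside $I$ sends many intruders into it, and these may conceal that $I$ was empty. What matters is whether a point of $I$ can land where no intruder can. If every point of $I$ can, the concealment costs the learner a quasi-polynomial factor. Otherwise it costs about $\exp(n^{1/3})$.

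## 3. Background

### 3.1. The PAC and statistical query models

In the PAC model (Valiant, 1984), examples come from an unknown distribution $\mathcal D$ and are labeled by an unknown target. The learner must, with probability at least $3/4$, output a hypothesis with error at most $\epsilon$ under $\mathcal D$. We place no restriction on the form of the hypothesis. Operations on real numbers and draws from the known noise distribution have unit cost, and running times are in expectation.

A statistical query algorithm (Kearns, 1998) uses estimates of expectations of bounded functions in place of labeled examples. As in Goldman and Scott (1999), it may also see unlabeled examples. Noise on Boolean attributes has been studied by Goldman and Sloan (1995) and by Bshouty, Jackson, and Tamon (2003), among others. Patterns differ from Boolean conjunctions in that the noise on the feature "$I$ is occupied" depends on the rest of the example.

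### 3.2. Population recovery

Population recovery was introduced by Dvir et al. (2012) and Wigderson and Yehudayoff (2012). Moitra and Saks (2013) used complex analysis to solve it in polynomial time under erasures. De, O'Donnell, and Servedio (2017) and Polyanskiy, Suresh, and Wu (2017) sharpened that result. They also showed that bit flips have sample complexity $\exp(\Theta(n^{1/3}\log^{2/3}(1/\epsilon)))$. Further binary channels arise in quantum error estimation (Flammia & O'Donnell, 2021; O'Donnell & Sharma, 2025). Distributions of small support form a separate problem (De, Saks, & Tang, 2016), and we make no such assumption.

The two 2017 papers are the closest to ours. We take from them the use of analytic continuation for upper bounds and of extremal polynomials for lower bounds. Our two outer regimes extend their theorems. To our knowledge, the middle regime, the classification, and the results on patterns are new.

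We use one fact about polynomials. It is a weakened form of Lemma 3.3 of Erdélyi (2016), quoted as Theorem 4.5 by De, O'Donnell, and Servedio.

**Theorem 1 (Erdélyi, 2016).** *There is a constant $c_0>0$ with the following property. For every $0<\alpha<1/40$ and integer $R\ge\ln(1/\alpha)$, some real polynomial $\psi(z)=\sum_{i=0}^R\psi_iz^i$ has $\psi_0=1$, $\sum_i|\psi_i|\le1/\alpha$, and a zero at $1$ of order at least $c_0\sqrt{R\ln(1/\alpha)}$.*

## 4. Geometric patterns under point noise

Let $I_t=[t,t+2]$. A concept in $\mathcal C_{k,n}$ is given by at most $k$ *target intervals* of this form, centered at the target points (Goldberg, Goldman, & Scott, 1996). A set $X$ of at most $n$ points has label $\ell=1$ if it lies in the union of the target intervals and meets each of them. Otherwise $\ell=0$.

**Definition 1.** Let $\nu$ be a probability measure on $\mathbb R$ with $\nu_0=\nu(\{0\})>1/2$, and let $q<1$ and $\eta<1/2$. *Point noise* deletes each point with probability $q$, displaces each surviving point by a draw from $\nu$, and flips the label with probability $\eta$. All choices are independent. The learner knows $\nu,q,\eta$, and sees the resulting multiset and label.

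Some condition on $\nu$ is needed. Let the examples $\{0\}$ and $\{\gamma\}$ be equally likely. For small $\gamma>0$, the targets $\{-1\}$ and $\{1+\gamma\}$ label them oppositely. If $\nu$ has a density, the two noisy distributions become indistinguishable as $\gamma\to0$, so no finite sample size suffices.

**Definition 2.** If $\nu$ has finite support $z_1<\dots<z_s$, its *spread* is
$$w(\nu)=(z_s-z_1)+\max_i(z_{i+1}-z_i),$$
with $w(\nu)=0$ when $s=1$.

Throughout, the noise is fixed and constants may depend on it.

**Theorem 2.** *Let $\nu$ have finite support, and let $m$ be the sample complexity of learning $\mathcal C_{k,n}$ to error $\epsilon$ under point noise. There are constants $k_0$ and $\epsilon_0>0$ such that the following holds whenever $k_0\le k\le n$ and $\exp(-n^{1/7})\le\epsilon\le\epsilon_0$.*

*(a) If $w(\nu)=0$, then $m\le\mathrm{poly}(n,k,1/\epsilon)$.*

*(b) If $0<w(\nu)\le2$, then $m=n^{\Theta(\log(k/\epsilon))}$.*

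*(c) If $w(\nu)>2$, then*
$$\exp\big(\Omega(n^{1/3}\log^{2/3}(1/\epsilon))\big)\le m\le\exp\big(O(n^{1/3}\log^{2/3}(k/\epsilon))\big).$$

*The upper bounds also hold for running time.*

The two bounds in (c) agree up to a constant in the exponent when $k\le\mathrm{poly}(1/\epsilon)$, and in particular for constant $k$.

## 5. The probability of missing a set

A *channel* $Q$ maps each input letter in $\Sigma$ to a random output in $Y$, and acts independently on the letters of a string. For a function $h$ on $Y$, let $Qh(x)$ be its mean on input $x$. For a signed measure $\sigma$ on inputs, let $Q\sigma$ be the induced measure on outputs, and let $\|\sigma\|$ be its total variation norm.

Partition $\Sigma$ into nonempty sets $A$ and $B$. A string *misses* $B$ if all its letters are in $A$. An *inverter* is a bounded real function $g$ with $Qg=\mathbf 1_B$.

**Definition 3.** Let $\Sigma$ and $Y$ be finite, and let $Y_A$ be the set of outputs that some letter of $A$ can produce. The *masking coefficient* is
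$$r(Q,B)=\min\Big\{\max_{b\in B}|Qh(b)|\ :\ h\colon Y\to\mathbb R,\ h=1\text{ on }Y_A\Big\}.$$

This is the value of a linear program, and it lies in $[0,1]$. It equals $1$ if some $b\in B$ produces only outputs in $Y_A$. Otherwise the choice $h=\mathbf 1_{Y_A}$ shows that it is less than $1$.

**Theorem 3.** *Fix a finite channel, and put $r=r(Q,B)$ and $L=\ln(1/\epsilon)$. Let $m$ be the number of noisy samples needed to estimate the probability of missing $B$ within $\epsilon$, with confidence $3/4$, for every distribution on $\Sigma^n$. If there is no inverter, then $m=\infty$ for small $\epsilon$. Otherwise, as $L$ and $n/L$ tend to infinity:*

*(a) if $r=0$, then $m\le(1/\epsilon)^{O(1)}$;*

*(b) if $0<r<1$, then $\ln m=(1+o(1))\dfrac{L\ln(n/L)}{\ln(1/r)}$;*

*(c) if $r=1$, then $\ln m=\Theta(n^{1/3}L^{2/3})$.*

As an example, consider the noisy typewriter on $\mathbb Z_3$, which adds $1$ to a letter with probability $p\in(0,1)$. Take $A=\{0\}$, so that $Y_A=\{0,1\}$. Up to symmetry this is the only choice of a single letter. The optimal function has $h(2)=-1$, which gives $r=|1-2p|$. The problem is therefore polynomial at $p=1/2$ and superpolynomial at every other $p\in(0,1)$.

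We prove the theorem through three lemmas. Lemma 1 extrapolates an analytic function, Lemma 2 uses it to build estimators, and Lemma 3 builds distributions that are hard to distinguish. The lemmas allow infinite alphabets, since we also apply them on the real line.

### 5.1. The estimators

**Lemma 1.** *Let $0<r<1$, let $D\ge1$ be an integer, and let $0<s\le\frac12\min(r,1-r)$. Let $u$ be uniform on the circle $|u-r|=s$. There is a weight $\omega$ with $|\omega(u)|\le(3(1-r)/s)^D$ such that $\Lambda F=\mathbb E[\omega(u)F(u)]$ satisfies*
$$|\Lambda F-F(0)|\le r^D\|F\|_\infty$$
*for every $F$ analytic near the closed unit disc. Here $\|F\|_\infty$ is the maximum modulus on that disc. In particular, $|\Lambda F|\le2\|F\|_\infty$.*

**Proof:** Put $\beta(u)=r(1-ru)/(r-u)$ and $\omega(u)=-(u-r)\beta(u)^D/u$. On the small circle we have $|u-r|\le|u|$ and $|1-ru|\le1-r^2+rs\le3(1-r)$. This gives the bound on $\omega$.

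The function $F(u)\beta(u)^D/u$ has residue $F(0)$ at $0$ and residue $-\Lambda F$ at $r$. Since $|\beta|=r$ on the unit circle, the residue theorem gives the error bound. □

**Lemma 2.** *Let $g$ be an inverter with $|g|\le H$, and let $\tau=e^{-L}$ with $L\ge1$. There is a randomized real statistic $Z$ of the noisy string such that, for every input string $x$ of length at most $n$,*
$$\big|\mathbb E Z-\mathbf 1[x\text{ misses }B]\big|\le\tau,\qquad\mathbb EZ^2\le S.$$
*One can take the following values of $S$.*

*(i) In all cases, $S=\exp(O(L+n^{1/3}L^{2/3}))$.*

*(ii) If $g=0$ almost surely on every input in $A$, then $S=e^{O(L)}$.*

*(iii) Suppose a set $Y_0$ of outputs has probability $0$ on every input in $A$, and probability at least $p>0$ on every input in $B$. Suppose $|h_*|\le H$, $h_*=1$ off $Y_0$, and $|Qh_*|\le r_0<r<1$ on $B$. Then*
$$S=e^{O(L)}(1+n/L)^{L/\ln(1/r)+O(1)}.$$

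*The constants depend only on $H,p,r_0,r$.*

**Proof:** We construct complex statistics and take their real parts. Let $y_i$ be the output for the letter $x_i$. Note that $H\ge1$.

For (i) and (ii), set $h_u=1-(1-u)g$. Its mean is $1$ on $A$ and $u$ on $B$. Hence $F(u)=\mathbb E\prod_ih_u(y_i)$ has $\|F\|_\infty\le1$ and $F(0)=\mathbf 1[x\text{ misses }B]$.

Choose $0<\rho\le1/(3H^2)$. Apply Lemma 1 with $r=1-\rho$, $s=\rho/2$ and $D=\lceil L/\rho\rceil$, and let $Z=\omega(u)\prod_ih_u(y_i)$. Its bias is at most $\tau$, and $|\omega|\le6^D$.

On the small circle, $|u|\le1-\rho/2$ and $|1-u|\le3\rho/2$. For an input in $B$ this gives
$$\mathbb E|h_u|^2=|u|^2+|1-u|^2\,\mathrm{Var}\,g\le(1-\rho/2)^2+\tfrac94\rho^2H^2\le1.$$
For an input in $A$ we have $\mathbb E|h_u|^2\le1+3\rho^2H^2$, and under (ii) this second moment equals $1$. So $\mathbb EZ^2\le36^D\exp(3\rho^2H^2n)$, and under (ii) the exponential factor is absent. Take $\rho=\min\{1/(3H^2),(L/n)^{1/3}\}$ for (i) and $\rho=1/(3H^2)$ for (ii).

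For (iii), the function $h_*$ has a small mean on $B$ but may have a large second moment. We reach it by a second extrapolation, starting from $h_0=1-\mathbf 1_{Y_0}$. As in Barvinok (2016), we use a logarithm to map the disc close to a segment. For $0<t<1$ let
$$\varphi(\zeta)=1-\frac{\log(1-t\zeta)}{\log(1-t^2)}.$$
Then $\varphi(0)=1$ and $\varphi(t)=0$. For $|\zeta|\le1$, the numerator has real part in $[\ln(1-t^2)-\ln2,\ \ln2]$ and imaginary part in $[-\pi/2,\pi/2]$. Thus the image of the closed disc lies within $o(1)$ of $[0,1]$ as $t\to1$. Define
$$h_{u,\zeta}=(1-\varphi(\zeta))\,h_0+\varphi(\zeta)\Big[\frac ur\,h_*+\Big(1-\frac ur\Big)(1-g)\Big].$$

On an input in $A$, this equals $1-\varphi(\zeta)(1-u/r)g$ almost surely, so its mean is $1$. On an input in $B$, its mean is
$$(1-\varphi)\,Qh_0+\varphi\,(u/r)\,Qh_*.$$
For $|u|\le1$ and $\varphi\in[0,1]$, this has modulus at most $\max(1-p,r_0/r)<1$. We can therefore fix $t$ so that its modulus is at most $1$ whenever $|u|,|\zeta|\le1$. It vanishes at $u=\zeta=0$. Consequently $F(u,\zeta)=\mathbb E\prod_ih_{u,\zeta}(y_i)$ is bounded by $1$ on the product of the two discs, and $F(0,0)=\mathbf 1[x\text{ misses }B]$.

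Apply Lemma 1 in $u$ with center $r$ and the least $D$ such that $r^D\le\tau/2$. Apply it independently in $\zeta$ with center $t$ and the least $D'$ such that $t^{D'}\le\tau/4$. The statistic
$$Z=\omega(u)\,\omega'(\zeta)\prod_ih_{u,\zeta}(y_i)$$
has bias at most $r^D+2t^{D'}\le\tau$.

It remains to choose the radii. Let the radius $s'$ for $\zeta$ be a small constant. Then $h_{u,\zeta}=h_0+O(s')$ uniformly, so its second moment on $B$ is at most $(\sqrt{1-p}+O(s'))^2\le1$. Let the radius for $u$ be $s=\frac12\min(r,1-r)(1+n/L)^{-1/2}$. The second moment on $A$ is $1+O(s^2)$, and $ns^2\le L$. Hence
$$\mathbb EZ^2\le(3/s)^{2D}(3/s')^{2D'}e^{O(L)}=e^{O(L)}(1+n/L)^D.\qquad\square$$

Truncating $Z$ at $\pm S/\tau$ adds at most $\tau$ to its bias. Each estimator can thus be implemented as one statistical query to the noisy distribution. The proof also treats each position separately, so $B$ may vary with the position if the constants are uniform.

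### 5.2. The hard distributions

**Definition 4.** A *disguise of norm $K$* consists of a probability measure $\pi$ on $A$ and a signed measure $\sigma$ on $B$. We require that $\sigma(B)=1$, that $\|\sigma\|\le K$, and that $Q\sigma$ have a bounded density with respect to $Q\pi$.

When $K=1$, the measure $\sigma$ is a random letter of $B$ whose output could have come from $A$. When $K>1$, negative weights may cancel the outputs that would reveal $B$. Each use of $\sigma$ then costs a factor $K$, and this cost produces the middle regime.

**Lemma 3.** *Fix a disguise of norm $K$ and a constant $\gamma\in(0,1)$. Let $\alpha=e^{-L}$, where $L$ and $n/L$ are sufficiently large. There are nonnegative measures $\mu_0,\mu_1$ on $\Sigma^n$, of equal mass at most $1/2$, such that:*

1. *the restriction of $\mu_0$ to $A^n$ is $\alpha\pi^n$, and $\mu_1(A^n)=0$;*
2. *$Q(\mu_0-\mu_1)$ has a density with respect to $(Q\pi)^n$ whose mean square is at most*
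$$\xi=\begin{cases}\exp(-\Omega(n^{1/3}L^{2/3}))&\text{if }K=1,\\ (n/L)^{-(1-\gamma)L/\ln K}&\text{if }K>1.\end{cases}$$

**Proof:** Let $\psi$ be a real polynomial of degree at most $R\le n$. Suppose that $\psi_0=1$, that $\sum_i|\psi_i|K^i\le1/\alpha$, and that $\psi$ has a zero of order at least $D\ge1$ at $1$. Define
$$\Psi=\alpha\sum_{V\subseteq[n]}\psi_{|V|}\binom n{|V|}^{-1}\sigma^V\otimes\pi^{[n]\setminus V}.$$
This signed measure has norm at most $1$ and total mass $\alpha\psi(1)=0$. Its restriction to $A^n$ is $\alpha\pi^n$. Its positive part $\mu_0$ and negative part $\mu_1$ therefore have equal mass at most $1/2$ and satisfy condition 1.

Write the density of $Q\sigma$ as $1+f$. Under $Q\pi$, the function $f$ has mean zero. Let $\chi\ge1$ bound its second moment. The products $f_T=\prod_{i\in T}f(y_i)$ are orthogonal, with mean square at most $\chi^{|T|}$. For $|T|=j$, the coefficient of $f_T$ in the density of $Q\Psi$ is
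$$\alpha\sum_i\psi_i\binom{n-j}{i-j}\binom ni^{-1}=a_j\binom nj^{-1},\qquad\text{where }a_j=\alpha\sum_i\psi_i\binom ij.$$
We have $a_j=0$ for $j<D$, and $|a_j|\le\binom Rj$ for all $j$. Put $b=e^2\chi R^2/(Dn)$. If $b\le1/2$, the mean square of the density is at most
$$\sum_{j=D}^R\chi^j\binom Rj^2\binom nj^{-1}\le\sum_{j\ge D}\Big(\frac{e^2\chi R^2}{jn}\Big)^j\le2b^D.\tag{1}$$

*Case 1: $K=1$.* Apply Theorem 1 with $R=\lfloor cn^{2/3}L^{1/3}\rfloor$, which lies between $L$ and $n$. Then $D\ge c_0\sqrt{RL}$, so $b\le e^2\chi c^{3/2}/c_0$. This is at most $1/2$ for a small constant $c$. Since $D=\Omega(n^{1/3}L^{2/3})$, the claim follows from (1).

*Case 2: $K>1$.* Fix an integer $d$ with $(1-\gamma/2)\ln(K(1+K^{-d}))<\ln K$. Set $D=\lfloor(1-\gamma/2)L/\ln K\rfloor$ and
$$\psi(z)=\Big[(1-z)\sum_{i<d}(z/K^2)^i\Big]^D=\Big[\frac{1-z}{1-z/K^2}\big(1-(z/K^2)^d\big)\Big]^D.$$
On $|z|=K$ the fraction has modulus $K$. Parseval's identity and the Cauchy–Schwarz inequality give
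$$\sum_i|\psi_i|K^i\le\sqrt{dD+1}\,\big(K(1+K^{-d})\big)^D\le e^L$$
for large $L$. Here $R=dD$, so $b=O(L/n)$. The claim again follows from (1). □

### 5.3. Proof of the classification

**Proof [Theorem 3]:** If there is no inverter, linear algebra gives a signed measure $\sigma$ on $\Sigma$ with $Q\sigma=0$ and $\sigma(B)\ne0$. It has total mass zero. Use its normalized positive and negative parts as two laws for the first letter, and fix the other letters in $A$. The outputs are identically distributed, while the probabilities of missing $B$ differ by a constant.

Now suppose an inverter exists. By Chebyshev's inequality, Lemma 2 with $\tau=\epsilon/2$ gives $m=O(S/\epsilon^2)$. Let $h_*$ attain the minimum in Definition 3. If $r=0$, then $1-h_*$ is an inverter to which part (ii) applies. If $0<r<1$, apply part (iii) with $Y_0=Y\setminus Y_A$ and a center arbitrarily close to $r$ from above. If $r=1$, apply part (i). This proves the upper bounds.

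For the lower bounds, note that $r$ is the $\ell_\infty(B)$ distance from the constant function $1$ to the subspace $\{(Qh)|_B:h=0\text{ on }Y_A\}$. By the duality of $\ell_1$ and $\ell_\infty$,
$$r=\max\{\sigma(B):\ \sigma\text{ is supported on }B,\ \|\sigma\|\le1,\ Q\sigma=0\text{ off }Y_A\}.$$
For $r>0$, divide an optimal $\sigma$ by $r$ and let $\pi$ be uniform on $A$. This is a disguise of norm $1/r$.

Apply Lemma 3 with $\alpha=3\epsilon$. Complete $\mu_0$ and $\mu_1$ to probability measures by adding the same multiple of $\pi^n$, which is at least $1/2$. Their probabilities of missing $B$ differ by $3\epsilon$, and their noisy versions have $\chi^2$-divergence at most $2\xi$. With $m$ samples, the total variation distance is at most $\frac12(e^{2m\xi}-1)^{1/2}$. A successful estimator requires this distance to be at least $1/2$, so $m\ge1/(3\xi)$. This proves (c), and it proves (b) because $\gamma$ is arbitrary. □

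**Corollary 1.** *Consider estimating every probability of an arbitrary distribution on $\Sigma^n$ within $\epsilon$, through a finite channel $Q$. If the output laws of the letters are linearly dependent, this is impossible for small $\epsilon$. Otherwise Theorem 3 holds with $r=\max_a r(Q,\Sigma\setminus\{a\})$ and with the bound $\mathrm{poly}(n,1/\epsilon)$ in case (a).*

**Proof:** Linear independence is equivalent to every set $\Sigma\setminus\{a\}$ having an inverter. The lower bounds follow by considering the string $(a,\dots,a)$. To estimate the probability of a string $x$, apply Lemma 2 with $B=\Sigma\setminus\{x_i\}$ at position $i$. Taking medians of $O(n)$ independent estimates makes all $|\Sigma|^n$ estimates accurate together. The factor $n$ does not affect the asymptotics in (b) or (c). □

Every real function $f$ on nonempty subsets of $\Sigma$ has a unique expansion $f(V)=\sum_{A\supseteq V}c_A$. The hardest term of this expansion determines the cost of $f$.

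**Corollary 2.** *Let $f$ be nonconstant, and let $V$ be the set of letters occurring in the input string. Consider the nonempty sets $A\ne\Sigma$ with $c_A\ne0$. If $\Sigma\setminus A$ has no inverter for one of them, then $\mathbb Ef(V)$ cannot be estimated to arbitrary accuracy. Otherwise Theorem 3 holds for estimating $\mathbb Ef(V)$, with $r$ the maximum of $r(Q,\Sigma\setminus A)$ over these sets.*

**Proof:** For the upper bound, estimate each $\Pr[V\subseteq A]$. For the lower bound, we can append $|\Sigma|$ letters forming any chosen nonempty set $T$, and simulate the channel on them. Möbius inversion gives
$$c_A\mathbf 1[V\subseteq A]=\sum_{T\supseteq A}(-1)^{|T\setminus A|}f(V\cup T).$$
So constantly many estimates for $f$, at length $n+|\Sigma|$ and accuracy $\Theta(\epsilon)$, estimate $\Pr[V\subseteq A]$ within $\epsilon$. □

## 6. The learning algorithm

Like the algorithm of Goldman and Scott, ours takes candidate locations from an unlabeled sample and tests them by statistics. One further precaution is needed. If we required every interval that passes its test, we would need accuracy polynomial in $1/n$, which would cost $n^{O(\log(n/\epsilon))}$ in case (b). We therefore thin the intervals until their number is independent of $n$.

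### 6.1. Details of the algorithm

For a clean labeled example $(X,\ell)$, define
$$\lambda(C)=\mathbb E|X\cap C|,\qquad\lambda_+(C)=\mathbb E\big[\ell\,|X\cap C|\big],$$
$$v(t)=\Pr[\ell=1\text{ and }X\text{ misses }I_t],\qquad d(t,t')=\Pr[X\text{ misses exactly one of }I_t,I_{t'}].$$
Put $\rho=\epsilon/(12k)$ and $\tau=\epsilon^2/(1000k^2)$. The algorithm *Learn-Noisy-Pattern* proceeds as follows.

1. Estimate $\Pr[\ell=1]$ within $\epsilon/4$. If the estimate is at most $3\epsilon/4$, return the always-negative hypothesis.
2. Draw $O((n/\tau)\log(2k))$ noisy examples. Mark $y$ and $y-2$ for every observed point $y$. Let $\mathcal P$ be the partition of the line into the marked points and the open intervals they determine. Choose one representative in each cell.
3. For each cell $C$, estimate $\lambda_+(C)$ within $\tau/|\mathcal P|$. *Forbid* $C$ if the estimate is at most $\tau/|\mathcal P|$.
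4. For each representative $t$, estimate $v(t)$ within $\tau$. *Keep* $t$ if the estimate is at most $2\tau$.
5. Estimate $d$ within $\rho$ on all pairs of representatives. Scan the kept representatives from left to right. *Select* the first one, and then each one whose estimated distance from the last selected one exceeds $2\rho$.
6. Return the hypothesis that accepts $X$ when it avoids every forbidden cell and meets $I_t$ for every selected $t$.

### 6.2. Proof of correctness

Lemma 4 shows that the partition is fine near the target. Lemma 5 bounds the error when the estimates are accurate. Lemma 6 explains the role of the spread, after which we compute the cost of the estimates.

**Lemma 4.** *With probability at least $7/8$, every open cell $C$ that contains an endpoint of a target interval satisfies $\lambda(C)+\lambda(C+2)\le\tau$.*

**Proof:** Let $\lambda'(C)=\lambda(C)+\lambda(C+2)$. For an endpoint $e$, take the shortest interval $[e,e']$ with $\lambda'$-mass at least $\tau/2$. Then $\lambda'([e,e'))\le\tau/2$. If there is no such interval, then $\lambda'([e,\infty))\le\tau/2$ and no mark is needed on this side.

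The set $X\cup(X-2)$ meets $[e,e']$ with probability at least $\tau/(4n)$. Any given point of $X$ is observed unmoved with probability at least $(1-q)/2$. So the sample marks a point of $[e,e']$ except with probability $1/(32k)$. Argue in the same way on the left of $e$, and take a union bound over the at most $2k$ endpoints. An open cell containing $e$ then has $\lambda'$-mass at most $\tau/2$ on each side. □

**Lemma 5.** *If the event of Lemma 4 holds and all estimates have the stated accuracy, the hypothesis has error at most $\epsilon$.*

**Proof:** This is immediate if the algorithm stops in Step 1. Otherwise $\Pr[\ell=1]>\epsilon/2>3\tau$. Let $U$ be the union of the target intervals.

We first count the selected representatives. Every kept $t$ has $v(t)\le3\tau$. Hence $I_t$ meets $U$, since otherwise every positive example would miss it. So $t$ lies in a window $[t^*-2,t^*+2]$ for some target interval $I_{t^*}$.

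For fixed $X$, the set of $t$ for which $X$ meets $I_t$ is $\bigcup_{x\in X}[x-2,x]$. Its components have length at least $2$, so at most three of them meet a window. Its indicator therefore changes at most six times in the window. Taking expectations, the sum of $d$ along any increasing sequence in a window is at most $6$. Consecutive selected representatives have $d>\rho$. Thus at most $k(1+6/\rho)\le7k/\rho$ are selected.

The forbidden cells have total $\lambda_+$-mass at most $2\tau$. The false negative error is therefore at most $2\tau+21k\tau/\rho$. For the false positive error, consider the two reasons why $X$ can be negative.

*Case 1: $X$ has a point outside $U$.* If the cell of this point is disjoint from $U$, it has $\lambda_+$-mass zero and is forbidden. Otherwise it is an open cell containing a target endpoint. By Lemma 4, $X$ meets such a cell with probability at most $2k\tau$.

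*Case 2: $X$ misses a target interval $I_{t^*}$.* Let $t$ represent the cell $C$ of $t^*$. Either $t=t^*$, or $C$ is open and $I_t\triangle I_{t^*}\subseteq C\cup(C+2)$. In both cases $d(t,t^*)\le\tau$. Since $v(t^*)=0$, the representative $t$ is kept. By Step 5, some selected $t'$ has $d(t,t')\le3\rho$. So $X$ misses $I_{t^*}$ but meets $I_{t'}$ with probability at most $\tau+3\rho$.

The total error is at most $(3k+2)\tau+21k\tau/\rho+3k\rho<\epsilon$. □

**Lemma 6.** *Let $\nu$ have support $z_1<\dots<z_s$ with $s\ge2$, and put $Y_t=[t+z_s,\ t+2+z_1]$, which may be empty. An output can come only from $I_t$ if and only if it lies in $Y_t$. The sets $Y_t-z_i$ cover $I_t$ if and only if $w(\nu)\le2$.*

**Proof:** The output $y$ can come only from $I_t$ exactly when $y-z_s\ge t$ and $y-z_1\le t+2$. This is the first claim. Put $\Delta=z_s-z_1$. If $\Delta>2$, then $Y_t$ is empty and $w(\nu)>2$. Otherwise the sets $Y_t-z_i$ are closed subintervals of $I_t$ of length $2-\Delta$. The two extreme ones reach the ends of $I_t$, and neighboring ones are offset by $z_{i+1}-z_i$. They cover $I_t$ exactly when every offset is at most $2-\Delta$. □

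**Proof [Theorem 2, upper bounds]:** View point noise as a channel with outputs in $\mathbb R\cup\{\bot\}$, where $\bot$ denotes deletion. Since $\nu_0>1/2$, the signed measure
$$\kappa=\sum_{j\ge0}(-1)^j\nu_0^{-j-1}(\nu-\nu_0\delta_0)^{*j}$$
satisfies $\kappa*\nu=\delta_0$. The norms of its terms sum to $\bar\kappa=1/(2\nu_0-1)$.

For each observed point $y$, independently draw $j$ with probability proportional to $((1-\nu_0)/\nu_0)^j$. Let $z$ be a sum of $j$ draws from $\nu$ conditioned to be nonzero. Regard $(j,z)$ as part of the channel output. For every Borel set $B$,
$$g_B=\frac{(-1)^j\bar\kappa}{1-q}\,\mathbf 1_B(y+z),\qquad g_B(\bot)=0,$$
is an inverter, with a bound independent of $B$.

If $\ell'$ is the noisy label, then $\hat\ell=(\ell'-\eta)/(1-2\eta)$ is an unbiased estimate of $\ell$. Given the clean example, it is independent of the noisy points. So $\hat\ell\sum_yg_C(y)$ is an unbiased estimate of $\lambda_+(C)$ of magnitude $O(n)$.

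Let $Z_B$ be the statistic of Lemma 2 with bias at most $\tau/10$. We estimate $v(t)$ by averaging $\hat\ell Z_{I_t}$, and $d(t,t')$ by averaging $Z_{I_t}+Z_{I_{t'}}-2Z_{I_t\cup I_{t'}}$. Every factor in $Z_B$ equals $1$ on $\bot$, so $Z_B$ can be computed from the observed multiset.

Step 2 determines polynomially many quantities to be estimated. By medians of means, $\mathrm{poly}(n,k,1/\epsilon)\cdot S$ further examples make all estimates accurate with probability at least $7/8$. The running time has the same form. Here $S$ is given by Lemma 2 with $L=O(\log(k/\epsilon))$.

Part (i) of that lemma gives the bound in (c), for every $\nu$ with $\nu_0>1/2$. If $w(\nu)=0$, then $g_B$ vanishes on inputs outside $B$, and part (ii) gives (a). If $0<w(\nu)\le2$, Lemma 6 lets us apply part (iii). We use the output set $Y_t$ or $Y_t\cup Y_{t'}$, with $p=(1-q)\min_i\nu(\{z_i\})$, $h_*=h_0$ and $r_0=1-p$. This gives (b). □

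## 7. Lower bounds for learning

Hardness of estimation does not by itself imply hardness of learning. Even if the positive examples conceal whether an interval is required, the negative examples may reveal it. We therefore apply Lemma 3 twice. One application conceals whether positive examples ever miss an interval. The other conceals whether negative examples always have a stray point that would explain their label.

Let $\nu$ have support $z_1<\dots<z_s$ with $s\ge2$. Choose an integer $M$ with $2M\ge z_s-z_1+2$, and a positive $\gamma<\min_i(z_{i+1}-z_i)$. Our *gadget* consists of the sets
$$I=[0,2],\qquad G=(2M+1,\ 2M+1+\gamma),\qquad U=[-2M-1,\ 4M+1+\gamma]\setminus G.$$
The set $U$ is tiled by $3M+1$ closed *base intervals* of width $2$, none of which equals $I$. In each base interval fix an *anchor* outside $I$. Let $\pi$ be uniform on $A=U\setminus I$.

**Lemma 7.** *For $B=G$, there is a disguise $(\pi,\sigma)$ of norm $1$. For $B=I$, there is one of constant norm, and of norm $1$ if $w(\nu)>2$.*

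**Proof:** On $A+\mathrm{supp}\,\nu$, the density of $Q\pi$ is bounded below by a positive constant. Both $Q\pi$ and $Q\sigma$ give mass $q$ to $\bot$. So it suffices to find $\sigma$ with a bounded density such that the density of $\sigma*\nu$ vanishes outside $A+\mathrm{supp}\,\nu$.

For $B=G$, let $\sigma$ be uniform. If $b\in G$ and $j\ne i$, then $b+z_i-z_j\in A$ by the choice of $M$ and $\gamma$. Thus $b+z_i\in A+\mathrm{supp}\,\nu$.

For $B=I$, put $Y^*=[z_s,2+z_1]$. By Lemma 6 and the choice of $M$, every output from $I$ that is not in $Y^*$ lies in $A+\mathrm{supp}\,\nu$. So the density of $\sigma*\nu$ need only vanish on $Y^*$.

If $w(\nu)>2$, the closed sets $Y^*-z_i$ leave an interval of $I$ uncovered. Let $\sigma$ be uniform on that interval.

If $w(\nu)\le2$, consider $E(\lambda)=\sum_i\nu(\{z_i\})e^{-\lambda z_i}$. An entire function of exponential type without zeros is a single exponential, by Hadamard's factorization theorem. Since $s\ge2$, the function $E$ has a complex zero $\lambda$. Its real part is nonzero, because $|E|\ge2\nu_0-1$ on the imaginary axis. Hence $e^{2\lambda}\ne1$. Put $c=\lambda/(e^{2\lambda}-1)$, and give $\sigma$ the density $\mathrm{Re}(ce^{\lambda x})$ on $I$. Then $\sigma(I)=1$. For $y\in Y^*$, every $y-z_i$ lies in $I$, so $\sigma*\nu$ has density $\mathrm{Re}(ce^{\lambda y}E(\lambda))=0$ there. □

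**Proof [Theorem 2, lower bounds]:** We use the hypercube method of Assouad (1983). Place $J$ disjoint translates of the gadget on the line, where $J=\lfloor\sqrt k\rfloor$ in case (b) and $J=1$ in case (c). For $\theta\in\{0,1\}^J$, the target consists of all base intervals, together with the copy of $I$ in gadget $j$ whenever $\theta_j=1$. For large $k_0$, this uses at most $k$ intervals. In each gadget, every example contains all anchors and $n'=\lfloor n/J\rfloor-3M-1$ *free* points.

Put $\alpha=32\epsilon/J$. Apply Lemma 3 to strings of length $n'$, once for $B=I$ with parameter $\alpha$, and once for $B=G$ with parameter $J\alpha$. In each case, complete the two measures to probability measures by adding the same absolutely continuous measure on strings that meet $B$. This gives four laws for the free points.

- $P_0$ and $P_1$ place all points in $U$. The part of $P_0$ that misses $I$ is $\alpha\pi^{n'}$, and $P_1$ always meets $I$.
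- $N_0$ and $N_1$ place all points in $A\cup G$. The part of $N_0$ that misses $G$ is $J\alpha\pi^{n'}$, and $N_1$ always meets $G$.

All four laws are absolutely continuous, so the points of an example are almost surely distinct. Let $\xi$ be the larger of the two bounds from Lemma 3. After noise, each pair is within total variation distance $\sqrt\xi$.

Define $\mathcal D_\theta$ as follows. With probability $1/2$, use $P_{\theta_j}$ independently in each gadget $j$. The resulting example is positive. Otherwise choose a gadget $i$ uniformly, use $N_{1-\theta_i}$ there, and use $P_{\theta_j}$ in every other gadget. This example is negative: it misses a required interval if $\theta_i=1$, and it has a point in a copy of $G$ if $\theta_i=0$. Changing one bit of $\theta$ changes the law of a noisy labeled example by at most $\sqrt\xi$ in total variation.

Let $\mathcal Z_{i,\theta}$ be the law that uses $\pi^{n'}$ in gadget $i$, and uses $P_{\theta_j}$ conditioned on meeting $I$ in every other gadget $j$. This law does not depend on $\theta_i$, and its examples are positive exactly when $\theta_i=0$. For different $i$ these laws are mutually singular, since they miss different copies of $I$. For either value of $\theta_i$,
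$$\mathcal D_\theta\ \ge\ \tfrac12\alpha(1-\alpha)^{J-1}\mathcal Z_{i,\theta}\ \ge\ \tfrac\alpha4\,\mathcal Z_{i,\theta}.$$
Let $e_i$ be the error of the hypothesis under $\mathcal Z_{i,\theta}$, and let $\bar e$ be the average of the $e_i$. The error under $\mathcal D_\theta$ is at least $(\alpha/4)J\bar e=8\epsilon\bar e$.

Suppose the learner uses $m\le1/(4\sqrt\xi)$ examples, and choose $\theta$ uniformly. Pairing the two values of $\theta_i$ gives $\mathbb Ee_i\ge(1-m\sqrt\xi)/2\ge3/8$ for every $i$. A successful learner has $\bar e\le1/8$ with probability at least $3/4$, so it has $\mathbb E\bar e\le11/32<3/8$. This contradiction shows that $m>1/(4\sqrt\xi)$.

In case (c), both disguises have norm $1$ and $n'=n-O(1)$. Hence $\xi=\exp(-\Omega(n^{1/3}\log^{2/3}(1/\epsilon)))$.

In case (b), we have $n'\ge\sqrt n/2$ and $L=\ln(1/\alpha)=\Theta(\log(k/\epsilon))=O(n^{1/7})$. The bound for the pair $P_0,P_1$ is $n^{-\Omega(L)}$. The bound for the pair $N_0,N_1$ is $\exp(-\Omega(n^{1/6}))$, which is also at most $n^{-\Omega(L)}$. □

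## 8. The generalized noise process

We return to the process of Section 2. Its insertions and deletions are not independent across points, and its inserted points carry extra information about the clean example. We show that they affect our bounds only by constant factors. The range below includes both settings used by Goldman and Scott, in which all three parameters equal $7/8$ or $15/16$.

**Theorem 4.** *Let $p_{\rm add},p_{\rm del},p_{\rm wig}\in[4/5,1)$ be known. The bounds of Theorem 2(c) hold for learning $\mathcal C_{k,n}$ under the generalized noise process.*

**Proof:** Let $W$ be the process that only wiggles. It is point noise with $q=\eta=0$, with $\nu_0=p_{\rm wig}$, and with mass $\frac12p_{\rm wig}(1-p_{\rm wig})^j$ at each of $\pm0.1j$ for $j\ge1$. The upper bound in (c) was proved for every $\nu$ with $\nu_0>1/2$, so it applies to $W$.

For the lower bound under $W$, use the gadget with $M=2$ and $\gamma=1$, and let $\sigma$ be uniform on $I$ or on $G$. The densities of $\pi*\nu$ and $\sigma*\nu$ are both within constant factors of $(1-p_{\rm wig})^{10|y|}$. So both disguises have norm $1$, and the proof in Section 7 applies.

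We now write the generalized process as $TW$, where $T$ is a bounded operator on signed measures on finite configurations. Define $T_{ij}$, which accounts for $i$ deletions and $j$ insertions, by the following operations on a wiggled configuration.

1. Choose the points to be deleted and the parents of the $j$ new points as the generalized process does. These choices depend only on the number of points.
2. Convolve the position of each distinct parent with $\kappa$.
3. Generate the new points from these positions, wiggle the parents again, and perform the deletions.

Since $\kappa*\nu=\delta_0$, the second operation cancels the earlier wiggle of each parent. Hence $T_{ij}W$ is exactly the generalized process conditioned on $(i,j)$. Moreover, $T_{00}$ is the identity and $\|T_{ij}\|\le\bar\kappa^j$, where $\bar\kappa\le5/3$.

Let $T$ be the average of the $T_{ij}$ over the laws of $i$ and $j$. The weighted sum of the norm bounds is
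$$\sum_jp_{\rm add}\big((1-p_{\rm add})\bar\kappa\big)^j\le\tfrac32p_{\rm add}.$$
Thus $\|T\|\le3/2$. Total variation distances under $TW$ are at most $3/2$ times those under $W$, which transfers the lower bound.

Separating the identity term gives $T=c(\mathrm{Id}+T')$, where $c=p_{\rm add}p_{\rm del}$. The terms of $T'$ have total absolute weight at most $3/(2p_{\rm del})-1\le7/8$. So
$$T^{-1}=c^{-1}\sum_{l\ge0}(-T')^l$$
is a signed combination of efficiently samplable operations, with total absolute weight at most $8/c<13$.

Given a noisy example, sample one of these operations in proportion to its absolute weight, and apply it. Evaluate the desired statistic on the result, and multiply by the sign and the total weight. We use the truncated statistics, and define every statistic to be zero on configurations with more than $n$ points. The result has the same mean as under $W$, and its magnitude bound is at most $13$ times as large.

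Finally, in Step 2 of the algorithm, discard examples with more than $n$ points. Any given clean point still appears unmoved in a retained example with probability at least $(4/5)^3$. So Lemma 4 continues to hold, and the upper bound follows. □

The argument also applies when $p_{\rm wig}=1$. Then $W$ is the identity, and every statistical query can be simulated with constant overhead. The hardness of the generalized process is thus due to the wiggling of the original points.

## 9. Concluding remarks

Statistical queries give efficient tolerance of noisy labels, of missing points, and of the insertions in the generalized process. No learner extends this guarantee to the displacements considered here. Our hard distributions use many points near the ends of a target interval, so they are consistent with the good performance that Goldman and Scott observed on sparse examples.

Several questions remain. The exponents in Theorem 2(c) can differ by a factor of order $\log^{2/3}k$. For displacement laws of infinite support, we have the general upper bound, but a matching lower bound only for the geometric law. Laws with a continuous part may give other powers of $n$ in the exponent. Our algorithms also assume that the noise is known. The lower bounds persist without that assumption, but we do not know how much more an unknown noise process costs.
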